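# The Exact Price of Relative Errors: Worst-Case Rates for Error-Controlled Deep Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned module can be placed inside a proximal algorithm if its output passes a relative error test. Existing theory describes the limit of such a propagation, but not the accuracy it reaches at a given depth. This paper determines that accuracy for convex energies. With relative tolerance $\sigma$, the dimension-free worst-case energy gap after $N$ stages, measured against the initial distance to a minimizer, has order exactly $N^{-\sqrt{1-\sigma^2}}$. We give matching bounds for all nonincreasing tolerances $\sigma_k$ and bounded steps. For constant steps, convergence in Hilbert space and the usual $O(1/N)$ guarantee each hold if and only if $\sum_k\sigma_k^2/k<\infty$. The same exponent governs gradient descent with relative errors or varying preconditioners. The slowdown also occurs in a classical method that makes no errors. Two-block alternating gradient descent with step $1/L$ has worst-case exponent exactly $4\sqrt3/7<1$. With $m$ blocks the exponent has order $1/\log m$, and in Hilbert space the iterates can escape to infinity although a minimizer exists.

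## Introduction

Deep unrolling turns an iterative solver into a network by replacing some of its operations with trained modules. The underlying task is usually
$$\min_x\ \mathcal F(x):=f(x)+r(x),\tag{1}$$
with a fidelity $f$ and a prior $r$. The proximal alternating direction network (PADNet) of Liu et al. (2018) admits any module whose corrected output solves a proximal subproblem up to a relative error. Its analysis concerns convergence to a critical point, with asymptotic rates that depend on the Kurdyka–Łojasiewicz function of the particular energy.

A network, however, has finitely many stages and acts on signals of very high dimension. We therefore ask what the error test guarantees after $N$ stages, uniformly over energies and dimensions. For convex energies and exact proximal steps the answer is $O(R^2/N)$, where $R$ is the initial distance to a minimizer (Güler 1991).

The test goes back to Rockafellar (1976), who required summable tolerances. Solodov and Svaiter (1999) allowed a constant tolerance by adding a projection step, without which the iteration can diverge for monotone operators. Humes and Silva (2005) studied the uncorrected iteration as a descent method. Standard descent arguments give an $O(1/N)$ bound in which $R$ is replaced by the radius of the initial sublevel set. The same radius appears in the analysis of cyclic block methods (Beck and Tetruashvili 2013). It can be infinite, and it is not controlled by $R$. We show that this replacement hides a loss in the *exponent*, and we compute the loss.

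**Exact Rate:** A constant tolerance $\sigma$ gives the worst-case order $N^{-\sqrt{1-\sigma^2}}$. Polyhedral energies in dimension $O(\log^2N)$ attain it. Theorem 1 also gives the exact order for varying tolerances and steps.

**Exact Tolerance Criterion:** For convex minimization with constant steps and nonincreasing tolerances, Rockafellar's condition $\sum\sigma_k<\infty$ can be weakened to $\sum\sigma_k^2/k<\infty$, and no further (Theorem 2). For example, $\sigma_k$ of order $1/\log k$ is enough.

**Consequences for Classical Schemes:** Gradient descent with varying preconditioners whose spectral bounds have ratio $\kappa$ has exponent exactly $2\sqrt\kappa/(1+\kappa)$ (Theorem 3). Cyclic block gradient descent can reproduce the worst-case errors by itself, so it has no dimension-free $O(LR^2/N)$ bound even with two blocks (Theorem 4).

The closest quantitative results we know are the following. Vernimmen and Glineur (2025) analyze gradient descent with relative errors, bounding gradient norms by the initial energy gap. When the algorithm may be chosen freely, Tyurin et al. (2026) report that $O(\sqrt T+\sigma^2T)$ inexact gradients suffice for accuracy $LR^2/T$ if $\sigma<1/2$. Vasin and Gasnikov (2026) show that a fixed relative error excludes the accelerated rate for a class of first-order methods. An upper bound with an error-dependent exponent appears for the ball-proximal method in Abdikarimova, Mahran, and Richtárik (2026). For cyclic block methods, Kamri, Hendrickx, and Glineur (2023) compute worst cases numerically over finite horizons. To our knowledge, the exponents and the criterion above are new.

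## Error-Controlled Propagation

Throughout, $\mathcal F$ is a proper, lower semicontinuous, convex function on a real Hilbert space. It has a minimizer $x_\star$, and $R=\|x_0-x_\star\|$. We assume neither coercivity nor semi-algebraicity.

**Error Correction:** Stage $k$ of explicit PADNet takes a network output $v$ and computes
$$x_k=\operatorname{prox}_r\big(v-\nabla f(v)-\mu_k(v-x_{k-1})\big).$$
This step supplies a subgradient $g_k\in\partial\mathcal F(x_k)$. The stage is accepted when
$$\|g_k+\mu_k(x_k-x_{k-1})\|\le C_{\mathcal E}\|x_k-x_{k-1}\|.$$
With step $\gamma_k=1/\mu_k$ and tolerance $\sigma_k=C_{\mathcal E}/\mu_k$, the test takes the following form.

**Condition 1** (Error Condition). For every $k\ge1$, the displacement $s_k=x_{k-1}-x_k$ satisfies
$$\|\gamma_kg_k-s_k\|\le\sigma_k\|s_k\|\quad\text{for some }g_k\in\partial\mathcal F(x_k).\tag{2}$$

We call any such sequence a *propagation*. Every propagation can be produced by PADNet with $f=0$, $r=\mathcal F$ and $\mu_k\ne1$. Indeed, let the module output the solution $v$ of $(1-\mu_k)v+\mu_kx_{k-1}=x_k+g_k$. A bias term suffices for this.

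**A Continuous-Time Example:** The following curve shows where the exponent comes from. Fix $0<p<1$ and work in $\mathcal H_p=L^2((0,\infty),a^{-p}da)$. For $t>0$ define two functions of $a$:
$$x^\circ(t)=\big(1-(a/t)^p\big)_+,\qquad g^\circ(t)=\frac pt\big(1-p-(a/t)^p\big)\mathbf 1_{a<t}.\tag{3}$$
Let $\mathcal F(y)=\max\{0,\sup_{\tau\ge1}\langle g^\circ(\tau),y\rangle\}$, which is minimized at $0$. Lemma 5 shows that, for $t\ge1$,
$$g^\circ(t)\in\partial\mathcal F(x^\circ(t)),\qquad \|g^\circ+\dot x^\circ\|=\sqrt{1-p^2}\,\|\dot x^\circ\|,\qquad \mathcal F(x^\circ(t))=\frac{p^3}{1+p}\,t^{-p}.$$
The error is orthogonal to the subgradient, so it does not disturb the current descent. It carries the point away from the minimizer $0$, with $\|x^\circ(t)\|^2$ proportional to $t^{1-p}$. This allows later slopes to be smaller.

## Exact Convergence Guarantees

### Convergence Behavior Analysis

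We consider the following schedules. The bound on the steps is a normalization, since rescaling $\mathcal F$ rescales all steps by a common factor.

**Condition 2** (Schedule Condition). The steps satisfy $0<\gamma_k\le1$, and the tolerances satisfy $1>\sigma_1\ge\sigma_2\ge\dots\ge0$.

**Definition 1.** For a schedule, put $t_0=1$, $P_0=1$ and
$$c_k=\sqrt{1-\sigma_k^2},\qquad \varepsilon_k=1-c_k,\qquad t_k=t_{k-1}+\gamma_k,\qquad P_k=\prod_{j=1}^k\Big(1+\frac{\varepsilon_j\gamma_j}{t_{j-1}}\Big).$$

The product $P_N$ is the price of the errors. All proofs are in the supplemental material.

**Theorem 1** (Exact Worst-Case Rate). *Under Condition 2, there are constants $C_1,C_2>0$, depending only on $\sigma_1$ and $\gamma_1$, such that the following hold for every $N\ge1$.*

*(a) Every propagation satisfies*
$$\mathcal F(x_N)-\min\mathcal F\le C_2R^2\,\frac{P_N}{t_N},\qquad \|x_N-x_\star\|^2\le C_2R^2P_N.$$

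*(b) There are a polyhedral convex energy on $\mathbb R^{N+1}$, a minimizer $x_\star\neq x_0$ and a propagation $x_0,\dots,x_N$ for which both inequalities are reversed, with $C_1$ in place of $C_2$.*

*(c) In particular, for $\sigma_k=\sigma\in(0,1)$ and $\gamma_k=1$, the worst-case gap is*
$$\Theta\big(R^2N^{-\sqrt{1-\sigma^2}}\big).$$
*This order is attained in dimension $O(\log^2N)$. It is also attained for all $N$ at once by one Lipschitz energy on $\ell^2$.*

**Remark 1.** In the finite-dimensional examples, $\mathcal F$ can be replaced by $\max\{\mathcal F,\delta\|\cdot\|_\infty\}$ for a small $\delta>0$ without changing the propagation. The energy is then coercive and semi-algebraic, with a unique minimizer. So the lower bound also holds within the class of energies considered by Liu et al. (2018).

**Theorem 2** (Exact Tolerance Criterion). *Assume Condition 2 and $t_k\to\infty$. The following statements about the schedule are equivalent.*

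1. *$\sum_k\sigma_k^2\gamma_k/t_k<\infty$.*
2. *Every propagation, for every energy on every Hilbert space, converges weakly to a minimizer.*
3. *Every such propagation is bounded.*
4. *There is a constant $C$ such that every such propagation satisfies $\mathcal F(x_N)-\min\mathcal F\le CR^2/t_N$ for all $N\ge1$.*

*If they fail, some propagation for a Lipschitz convex energy on $\ell^2$ with a minimizer satisfies $\|x_k\|\to\infty$.*

**Remark 2.** For constant steps, the criterion reads $\sum\sigma_k^2/k<\infty$. In PADNet, $\sigma_k=C_{\mathcal E}/\mu_k$. For nondecreasing $\mu_k$ of order $(\log k)^a$, the criterion therefore holds exactly when $a>1/2$.

### Discussions

The error test certifies a polynomial rate for every module that passes it. The requirement $\mu_k>2C_{\mathcal E}$ of Liu et al. means $\sigma_k<1/2$, so with constant parameters it certifies an exponent above $\sqrt3/2$. No fixed positive tolerance certifies the exponent $1$. These are statements about what the test guarantees, and a well-trained module may do much better on typical data.

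Theorem 2 also shows that, at constant tolerance, the correction step of Solodov and Svaiter (1999) cannot be dropped in Hilbert space, even for convex minimization.

## Applications

In this section $f$ is convex, has an $L$-Lipschitz gradient and has a minimizer at distance $R$ from $x_0$. Worst cases are taken over all Hilbert spaces. For each $N$, the worst case over finite-dimensional spaces is the same: restrict $f$ to the span of the minimizer, the iterates and their gradients, block by block if there are blocks.

### Inexact and Preconditioned Gradient Steps

Consider the relative noise model of Polyak (1987):
$$x_k=x_{k-1}-\frac hL\,d_k,\qquad \|d_k-\nabla f(x_{k-1})\|\le\sigma\|\nabla f(x_{k-1})\|.\tag{4}$$

**Theorem 3** (Exact Rate of Inexact Gradient Descent). *Let $0<\sigma<1$ and $0<h<2/(1+\sigma)$. The worst-case value of $f(x_N)-\min f$ under (4) is $\Theta(LR^2N^{-\sqrt{1-\sigma^2}})$, with constants depending only on $\sigma$ and $h$. In Hilbert space one example attains this order for all $N$ and has $\|x_N\|\to\infty$.*

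**Remark 3.** Let $x_k=x_{k-1}-H_k\nabla f(x_{k-1})$, where the $H_k$ are arbitrary self-adjoint operators with spectra in $[a,\kappa a]$, $\kappa>1$ and $0<\kappa a<2/L$. This is (4) with $\sigma=(\kappa-1)/(\kappa+1)$ and $h=La(1+\kappa)/2$. Conversely, every error allowed by (4) is the image of the gradient under a multiple of a reflection, of norm at most $\sigma$. The two models therefore coincide, and the exact exponent is
$$\frac{2\sqrt\kappa}{1+\kappa}.$$
In particular, the restrictions on how the metric varies in Hilbert-space convergence theory (Combettes and Vũ 2013) cannot be replaced by spectral bounds alone.

### Alternating Block Updates

Let the space be an orthogonal sum of $m\ge2$ blocks, with projections $\Pi_0,\dots,\Pi_{m-1}$. One sweep of cyclic block gradient descent performs
$$x\leftarrow x-\frac hL\,\Pi_j\nabla f(x),\qquad j=0,\dots,m-1.\tag{5}$$
Let $x_N$ be the point after $N$ sweeps. Define $p_m(h)$ as the supremum of all $p$ for which $f(x_N)-\min f\le CLR^2N^{-p}$ always holds, with $C$ depending only on $m,h,p$. Put
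$$b_m=\frac{m-1}{2m},\qquad \Lambda_m=\frac1{2m}\sum_{l=1}^{m-1}\frac1{\sin(\pi l/m)},\qquad B_m=1+h\big(1+\lceil\log_2m\rceil\big).$$

**Theorem 4** (Exponent of Cyclic Block Gradient Descent). *Let $0<h<2$.*

*(a) For every $m\ge2$,*
$$\frac{2-h}{2-h+4B_m}\ \le\ p_m(h)\ \le\ \bar p_m(h):=\Big(1+\frac{h^2\Lambda_m^2}{4(1-hb_m)}\Big)^{-1/2}<1.$$
*Hence $p_m(h)=\Theta(1/\log m)$ for fixed $h$.*

*(b) For every $p\in(\bar p_m(h),1)$ there is an example in Hilbert space with $\|x_N\|\to\infty$ and $\inf_{N\ge1}N^p\,(f(x_N)-\min f)>0$.*

*(c) For two blocks and $h\le7/4$,*
$$p_2(h)=\frac{4\sqrt{4-h}}{8-h},$$
*and the upper bound on the gap holds with this exponent. In particular, $p_2(1)=4\sqrt3/7$.*

**Remark 4.** With uniformly random blocks and $h=1$, the expected gap after $mN$ updates is $O(LR^2/N)$ (Nesterov 2012; Lu and Xiao 2015). Cyclic and random orders therefore differ in the exponent. A logarithmic dependence on $m$ is known in the *constant* of the cyclic rate for quadratics (Sun and Hong 2015). The nonconvergent example of Bolte and Pauwels (2022) concerns exact block minimization and has bounded iterates.

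## Conclusions

For convex energies, we determined up to constants what a relative error test guarantees at finite depth. We also identified the nonincreasing tolerance schedules that preserve the guarantees of exact proximal steps. The same mechanism gives the exact exponents of inexact, preconditioned and two-block gradient descent. Nonmonotone tolerances are not covered. The exact value of $p_m(h)$ remains open for $m\ge3$, and for $m=2$ with $7/4<h<2$.

## Supplemental Material

### Preliminaries

We translate so that $x_\star=0$ and the minimum is $0$, and we write $e_k$ for the energy at $x_k$. The notation $u\asymp v$ means that $u/v$ lies between two positive constants. The first lemma is standard (Bauschke and Combettes 2017).

**Lemma 1.** *(a) If $f$ is convex with $L$-Lipschitz gradient, then*
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2.$$

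*(b) Let $\Psi$ be proper, lower semicontinuous and convex. Its Moreau envelope $f(w)=\min_y\{\Psi(y)+\frac L2\|w-y\|^2\}$ is convex, has an $L$-Lipschitz gradient, and has the same minimum and minimizers as $\Psi$. If $g\in\partial\Psi(y)$, then $\nabla f(y+g/L)=g$ and $f(y+g/L)\ge\Psi(y)$.*

All our upper bounds come from one estimate.

**Lemma 2** (Lyapunov Estimate). *Let $c_k\in(0,1]$ be nondecreasing, $\varepsilon_k=1-c_k$, $0<\gamma_k\le t_0$ and $t_k=t_{k-1}+\gamma_k$. Let $z_k,v_k$ be vectors, and let $E_k,\zeta_k\ge0$. Suppose that, at an index $k$, we have $E_k\le E_{k-1}$ and*
$$\Big\|z_{k-1}-z_k-\frac{\gamma_k}{c_k}v_k\Big\|^2\le\frac{2\varepsilon_k\gamma_k}{c_k^2}(E_{k-1}-E_k),\tag{6}$$
$$\frac{\gamma_k}{c_k}\big(E_k-\langle v_k,z_k\rangle\big)\le\zeta_{k-1}-\zeta_k.\tag{7}$$
*Then $V_k=t_kE_k/c_{k+1}^2+\frac12\|z_k\|^2+\zeta_k$ satisfies*
$$(1-q_k)V_k\le V_{k-1},\qquad q_k=\varepsilon_k\gamma_k/t_{k-1}<1.$$
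*If the hypotheses hold for all $k\ge1$ with constant $c$ and $\gamma$, then $E_N\le CV_0N^{-c}$, where $C$ depends only on $c,\gamma,t_0$.*

*Proof.* Drop the index from $c,\varepsilon,\gamma$, and let $d$ be the vector on the left of (6). Then
$$\tfrac12\|z_{k-1}\|^2\ge\tfrac12\|z_k\|^2+\tfrac\gamma c\langle v_k,z_k\rangle+\langle d,z_k\rangle.$$
By (6) and the arithmetic–geometric mean inequality,
$$|\langle d,z_k\rangle|\le\frac{t_{k-1}}{c^2}(E_{k-1}-E_k)+\frac{q_k}2\|z_k\|^2.$$
Together with (7), these give
$$V_{k-1}\ge\frac{t_{k-1}+c\gamma}{c^2}E_k+\frac{1-q_k}2\|z_k\|^2+\zeta_k.$$
The first claim follows from $t_{k-1}+c\gamma=t_k-\varepsilon\gamma\ge(1-q_k)t_k$ and $c\le c_{k+1}$. For constant parameters, $q_k=\varepsilon/k+O(k^{-2})$. Hence $V_N\le CV_0N^{\varepsilon}$, and division by $t_N$ gives the second claim. ∎

The next lemma turns a scalar recursion into a convex energy. It adds one dimension per stage, as in the classical lower bounds of Nemirovski and Yudin (1983).

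**Lemma 3** (Realization). *Let $M\le\infty$ and $e_0,\rho_0>0$. For $1\le k\le M$, let $\gamma_k>0$ and $T_k\ge0$, and let $\lambda_k>0$ be nonincreasing. Define*
$$e_k=e_{k-1}-\gamma_k\lambda_k^2,\qquad Y_k=\frac{e_{k-1}}{\lambda_k},\qquad X_k=\sqrt{\rho_{k-1}^2-Y_k^2},$$
$$Y_k'=\frac{e_k}{\lambda_k},\qquad X_k'=X_k+\gamma_kT_k\lambda_k,\qquad \rho_k=\sqrt{X_k'^2+Y_k'^2}.$$
*Assume that $e_k>0$ and $e_{k-1}\le\lambda_k\rho_{k-1}$ at every stage. Then there are vectors $x_k,g_k$ in $\mathbb R^{M+1}$ (in $\ell^2$ if $M=\infty$) with $\|x_k\|=\rho_k$ and $\|g_k\|=\lambda_k$, such that*
$$\mathcal F(y)=\max\{0,\sup\nolimits_k\langle g_k,y\rangle\}$$
*satisfies $\mathcal F(x_k)=e_k$. Moreover, $g_k$ is a subgradient of $\mathcal F$ on the whole segment $[x_{k-1},x_k]$, and (2) holds with tolerance $T_k/\sqrt{1+T_k^2}$.*

*Proof.* We construct orthonormal pairs $(a_k,b_k)$ with
$$x_{k-1}=X_ka_k+Y_kb_k,\qquad x_k=X_k'a_k+Y_k'b_k,\tag{8}$$
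$$\langle a_k,b_j\rangle=0,\qquad\langle a_k,a_j\rangle\ge0,\qquad\langle b_k,a_j\rangle\ge0\qquad(j\le k).\tag{9}$$
Choose the first pair arbitrarily, and define $x_0,x_1$ by (8).

Suppose that $k$ pairs have been built. Since $\lambda_{k+1}\le\lambda_k$, we have $Y_{k+1}\ge Y_k'>0$. Thus $X_{k+1}=\alpha X_k'$ for some $\alpha\in[0,1]$. Take a unit vector $n$ orthogonal to all earlier vectors, and put
$$a_{k+1}=\alpha a_k+\sqrt{1-\alpha^2}\,n,\qquad b_{k+1}=\frac{x_k-X_{k+1}a_{k+1}}{Y_{k+1}}.$$
Since $\langle x_k,a_{k+1}\rangle=X_{k+1}$, the new pair is orthonormal. Define $x_{k+1}$ by (8). The first two relations in (9) are inherited from $a_k$. For the third, when $j\le k$,
$$Y_{k+1}\langle b_{k+1},a_j\rangle=(1-\alpha^2)X_k'\langle a_k,a_j\rangle+Y_k'\langle b_k,a_j\rangle\ge0.$$

Now set $g_k=\lambda_kb_k$ and $y_k=x_k/e_k$. By (8), $\langle g_k,y_{k-1}\rangle=1$, and
$$y_k-y_{k-1}=(X_k'/e_k-X_k/e_{k-1})\,a_k$$
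is a nonnegative multiple of $a_k$. By (9), $\langle g_k,y_j\rangle$ therefore equals $1$ for $j\ge k-1$ and is at most $1$ for $j<k-1$. Hence $\mathcal F(x_j)=e_j$.

The linear minorant $\langle g_k,\cdot\rangle$ agrees with $\mathcal F$ at $x_{k-1}$ and $x_k$, and so on the segment between them. Finally, $s_k=\gamma_k\lambda_k(b_k-T_ka_k)$, which gives the stated tolerance. ∎

With the notation of Definition 1, put $Q_k=P_k/t_k$. Direct calculation gives
$$P_k-P_{k-1}=\varepsilon_k\gamma_kQ_{k-1},\qquad Q_{k-1}-Q_k=\frac{c_k\gamma_k}{t_k}Q_{k-1}.\tag{10}$$

**Lemma 4** (Growth). *Let $1\le M\le\infty$ and $0\le\delta<1/2$. For $k\le M$, let $\sigma_k\in(0,1)$ be nonincreasing and let $0<\gamma_k\le1+\delta t_{k-1}$. Put*
$$\lambda_k^2=\frac{\varepsilon_kQ_{k-1}}{t_k},\qquad T_k=\frac{\sigma_k}{c_k\sqrt{1-2\delta}},\qquad\rho_0=\frac2{c_1},\qquad e_k=e_*+\sum_{k<j\le M}\gamma_j\lambda_j^2,$$
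*where $e_*=0$ if $M=\infty$, and $0<e_*\le\varepsilon_MQ_M/c_M$ otherwise. Then the hypotheses of Lemma 3 hold, and $\rho_k^2\ge2P_k$.*

*Proof.* The $\lambda_k$ are nonincreasing and the $e_k$ are positive. By (10), $\gamma_j\lambda_j^2=(\varepsilon_j/c_j)(Q_{j-1}-Q_j)$. Since $\varepsilon_j/c_j$ is nonincreasing, summation gives
$$e_{k-1}\le\varepsilon_kQ_{k-1}/c_k.$$

We prove by induction that $\rho_k^2\ge2(P_k+Q_k)/c_k^2$, where $c_0:=c_1$. This holds for $k=0$. Assume it at $k-1$, and drop the index $k$ from $c,\varepsilon,\sigma,\gamma$. We have
$$c_{k-1}\le c,\qquad \frac{t_{k-1}+1}{t_k}\ge1-\delta,\qquad \varepsilon\le\sigma^2=2\varepsilon-\varepsilon^2.$$
Therefore
$$\lambda_k^2\rho_{k-1}^2-e_{k-1}^2\ge\frac{Q_{k-1}^2}{c^2}\big(2\varepsilon(1-\delta)-\varepsilon^2\big)\ge(1-2\delta)\frac{\sigma^2Q_{k-1}^2}{c^2}.$$
So $X_k$ is well defined, and $T_k\lambda_kX_k\ge\sigma^2Q_{k-1}/c^2$. Expanding $\rho_k^2$ and discarding nonnegative terms,
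$$\rho_k^2-\rho_{k-1}^2\ge2\gamma(T_k\lambda_kX_k-e_{k-1})\ge\frac{2\gamma Q_{k-1}}{c^2}(\sigma^2-\varepsilon c)=\frac2{c^2}(P_k-P_{k-1}).$$
The last step uses $\sigma^2-\varepsilon c=\varepsilon$ and (10). Since $Q_k\le Q_{k-1}$, the induction is complete. ∎

**Lemma 5** (Self-Similar Curves). *Let $0<p<1$ and $\lambda(t)=t^{-(1+p)/2}$.*

*(a) For all $\tau,t>0$, the curves (3) satisfy*
$$\langle g^\circ(\tau),x^\circ(t)\rangle\le\frac{p^3}{1+p}t^{-p},$$
*with equality when $\tau\le t$. Also $\|g^\circ+\dot x^\circ\|=\sqrt{1-p^2}\,\|\dot x^\circ\|$, and the angle between $g^\circ$ and $-\dot x^\circ$ is $\arccos p$.*

*(b) There are smooth curves $x,g:(0,\infty)\to\mathcal H_p$ such that*
$$\langle g(\tau),x(t)\rangle\le\langle g(t),x(t)\rangle\asymp t^{-p},\qquad \|x\|\asymp t\lambda,\qquad \|\ddot x\|+\|\dot g\|=O(\lambda/t).$$
*The norms $\|\dot x\|$ and $\|g\|$ are positive constant multiples of $\lambda$. The angle between $g$ and $-\dot x$ is constant, and it can be made arbitrarily close to $\arccos p$.*

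*Proof.* (a) With $\omega=\min\{1,t/\tau\}$, direct integration gives
$$\langle g^\circ(\tau),x^\circ(t)\rangle=\frac{p^2}{1+p}\,t^{-p}\big((1+p)\omega-\omega^{1+p}\big).$$
The last factor increases on $(0,1]$ to the value $p$.

The curve $x^\circ$ is continuously differentiable in $\mathcal H_p$, with $\dot x^\circ(t)=(p/t)(a/t)^p\mathbf 1_{a<t}$. Thus $g^\circ+\dot x^\circ=p(1-p)t^{-1}\mathbf 1_{a<t}$. This vector is orthogonal to $g^\circ$, because $\int_0^1(1-p-a^p)a^{-p}da=0$. The remaining claims follow from
$$\|\dot x^\circ\|^2=\frac{p^2}{1+p}\lambda^2,\qquad\|g^\circ+\dot x^\circ\|^2=p^2(1-p)\lambda^2.$$

(b) Take a smooth probability density $\psi$ supported in $[1,1+\delta]$, and put
$$x(t)=\int\psi(u)\,x^\circ(ut)\,du,\qquad g(t)=\int\psi(u)\,g^\circ(t/u)\,du.$$
A change of variables moves $t$ into $\psi$, so both curves are smooth. By (a),
$$\langle g(\tau),x(t)\rangle\le\frac{p^3}{1+p}\int\psi(u)(ut)^{-p}du,$$
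with equality at $\tau=t$.

The dilations $(U_\tau\phi)(a)=\tau^{-(1-p)/2}\phi(a/\tau)$ are unitary on $\mathcal H_p$, and
$$x(\tau t)=\tau^{(1-p)/2}U_\tau x(t),\qquad g(\tau t)=\lambda(\tau)U_\tau g(t).$$
These identities give the norm estimates and the constancy of the angle. As $\delta\to0$, we have $g(1)\to g^\circ(1)$ and $\dot x(1)\to\dot x^\circ(1)$, so the angle tends to $\arccos p$. ∎

### Proof of Theorem 1

**Part (a).** Squaring (2) gives
$$\gamma_k^2\|g_k\|^2+c_k^2\|s_k\|^2\le2\gamma_k\langle g_k,s_k\rangle.\tag{11}$$
Convexity gives $\langle g_k,s_k\rangle\le e_{k-1}-e_k$ and $e_k\le\langle g_k,x_k\rangle$. In particular, the $e_k$ are nonincreasing. At the first stage,
$$0\le e_1\le\|g_1\|R-\frac{\gamma_1}2\|g_1\|^2-\frac{c_1^2}{2\gamma_1}\|s_1\|^2\le\frac{R^2-c_1^2\|s_1\|^2}{2\gamma_1}.$$
Thus $e_1\le R^2/(2\gamma_1)$ and $\|x_1\|\le2R/c_1$.

For $k\ge2$, (11) yields
$$\Big\|s_k-\frac{\gamma_k}{c_k}g_k\Big\|^2\le\frac{2\varepsilon_k\gamma_k}{c_k^2}\langle g_k,s_k\rangle\le\frac{2\varepsilon_k\gamma_k}{c_k^2}(e_{k-1}-e_k).$$
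So Lemma 2 applies with $z_k=x_k$, $v_k=g_k$, $E_k=e_k$ and $\zeta_k=0$.

We have $q_k\le\varepsilon_1<1$. Since $t_k\le2t_{k-1}$, we also have $\sum q_k^2\le\sum2\gamma_k/(t_{k-1}t_k)\le2$. Consequently
$$V_N\le V_1\prod_{k=2}^N\frac{1+q_k}{1-q_k^2}\le CR^2P_N,$$
which proves both bounds.

**Part (b).** We let the distance grow up to a stage $M$, and then move toward the origin by exact steps. Put $\eta=\frac12\exp(-1/c_1)$. Let $M$ be the largest $k\in\{1,\dots,N\}$ with $\varepsilon_kQ_k/c_k\ge\eta Q_N$, or $M=0$ if there is none. We claim that
$$P_M\ge\eta P_N.\tag{12}$$
This is clear if $M=N$ or $\varepsilon_{M+1}=0$. Otherwise, $\varepsilon:=\varepsilon_{M+1}$ satisfies $\varepsilon Q_{M+1}<Q_N$. By (10),
$$c_1\sum_{k=M+2}^N\frac{\gamma_k}{t_k}\le\log\frac{Q_{M+1}}{Q_N}\le\log\frac1\varepsilon.$$
Hence $\log(P_N/P_{M+1})\le2\varepsilon\log(1/\varepsilon)/c_1\le1/c_1$. Since $P_{M+1}\le2P_M$, (12) follows.

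For the first $M$ stages, use Lemma 4 with $\delta=0$ and $e_*=\eta Q_N$. If $M=0$, just take $e_0=\eta Q_N$ and $\rho_0=2/c_1$. In either case,
$$e_M=\eta Q_N,\qquad\rho_M^2\ge2P_M\ge2t_Ne_M.$$

For $M<k\le N$, take $T_k=0$ and $\lambda_k=e_M/\rho_M$. The slopes remain nonincreasing, because $e_M=\lambda_MY_M'\le\lambda_M\rho_M$ when $M\ge1$. In these stages $X_k=X_k'=0$, and
$$\frac{e_k}{e_M}=\frac{\rho_k}{\rho_M}=1-(t_k-t_M)\frac{e_M}{\rho_M^2}\ge\frac12.$$
Lemma 3 now gives a propagation with $R=2/c_1$, $e_N\ge\eta Q_N/2$ and $\|x_N\|^2\ge\eta P_N/2$.

**Part (c).** Here $P_N=\prod_{k\le N}(1+\varepsilon/k)\asymp N^{1-c}$, which gives the order. Lemmas 3 and 4, with $M=\infty$ and $\delta=0$, give one Lipschitz energy with $e_k=\varepsilon Q_k/c\asymp k^{-c}$.

To reduce the dimension, let $N$ be large and put $\delta=1/\log N$. Define $\sigma'$, with its associated $c'$ and $\varepsilon'$, by
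$$\sigma'/c'=\sqrt{1-2\delta}\;\sigma/c.$$
Then $c'=c+O(\delta)$. Choose integer steps $\gamma_k=\lfloor1+\delta t_{k-1}\rfloor$, shortening the last so that their sum is $N$. Every full step multiplies $t$ by at least $1+\delta$, so there are $M=O(\log^2N)$ steps.

Apply Lemma 4 with tolerance $\sigma'$ and $e_*=\varepsilon'Q_M/c'$. Then $T_k=\sigma/c$. The inequality $1+\varepsilon'u\ge(1+u)^{\varepsilon'}$ for $u\ge0$ gives $P_M\ge t_M^{\varepsilon'}$, and so
$$e_M\ge(\varepsilon'/c')(N+1)^{-c'}\asymp N^{-c}.$$
Realize this sequence by Lemma 3, and divide its $k$-th segment into $\gamma_k$ equal parts. Each part satisfies (2) with unit step and tolerance $\sigma$. This gives $N$ stages in dimension $M+1$. ∎

### Proof of Theorem 2

Since $\sigma_k^2/2\le\varepsilon_k\le\sigma_k^2$ and $t_{k-1}\le t_k\le2t_{k-1}$, statement 1 is equivalent to $\sum q_k<\infty$, that is, to $\sup_NP_N<\infty$. By Theorem 1, this is equivalent to statement 4.

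Assume statement 1. For any minimizer $z$, let
$$V_k(z)=t_ke_k/c_{k+1}^2+\tfrac12\|x_k-z\|^2.$$
By the preceding proof, $V_k(z)\prod_{j\le k}(1-q_j)$ is nonincreasing for $k\ge1$. The product has a positive limit, so $V_k(z)$ converges. Hence $(x_k)$ is bounded and $e_k\to0$. By weak lower semicontinuity, every weak cluster point is a minimizer.

If $z,z'$ are two weak cluster points, then $V_k(z)-V_k(z')$ converges, and therefore so does $\langle x_k,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. This is the argument of Opial (1967), and it proves statement 2.

Statement 2 implies statement 3, because weakly convergent sequences are bounded.

Finally, if statement 1 fails, then all $\sigma_k$ are positive and $P_k\to\infty$. Lemmas 3 and 4, with $M=\infty$ and $\delta=0$, give a Lipschitz energy and a propagation with $\|x_k\|^2\ge2P_k$. So statement 3 fails. ∎

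### Proof of Theorem 3

In this proof and the next, we rescale $f$ so that the step is $1$ and $L=h$. For any $x,s$, put $\Delta=\nabla f(x-s)-\nabla f(x)$. For every $u\ge1$,
$$f(x)-f(x-s)\ge\langle\nabla f(x),s\rangle+u\langle\Delta,s\rangle+\frac{2u-1}{2L}\|\Delta\|^2.\tag{13}$$
The case $u=1$ is Lemma 1(a). Adding that inequality to its reverse gives $\langle\Delta,s\rangle+\|\Delta\|^2/L\le0$, which extends it to $u\ge1$.

**Upper bound.** Write $c=\sqrt{1-\sigma^2}$ and $\varepsilon=1-c$. For any vectors $s,g$,
$$\|s-g\|^2-\sigma^2\|g\|^2=\|s-cg\|^2-2\varepsilon\langle g,s\rangle=c^{-2}\big(\|c^2g-s\|^2-\sigma^2\|s\|^2\big).\tag{14}$$
Put $g_k=\nabla f(x_k)$. By (4), the quantity (14) is nonpositive for $(s,g)=(s_k,g_{k-1})$. Its last form gives $\langle g_{k-1},s_k\rangle\ge\|s_k\|^2/(1+\sigma)$. By Lemma 1(a),
$$e_{k-1}-e_k\ge\Big(\frac1{1+\sigma}-\frac L2\Big)\|s_k\|^2.\tag{15}$$
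Also, $\|g_{k-1}\|$ and $\|g_k\|$ are $O(\|s_k\|)$.

Choose $u=(1+\sigma/\varepsilon)/2\ge1$. Then
$$uc+u^2\varepsilon=\frac{\sigma(1+\sigma)}{2\varepsilon}\le\frac{2u-1}L.$$
With $d=s_k-cg_{k-1}$ and $\Delta=g_k-g_{k-1}$, (13) and the middle form of (14) give
$$\begin{aligned}e_{k-1}-e_k&\ge\frac{\|d\|^2}{2\varepsilon}+u\langle\Delta,d+cg_{k-1}\rangle+\frac{uc+u^2\varepsilon}2\|\Delta\|^2\\&=\frac{\|d+u\varepsilon\Delta\|^2}{2\varepsilon}+\frac{uc}2\big(\|g_k\|^2-\|g_{k-1}\|^2\big).\end{aligned}$$
This is (6) with
$$\gamma=c^2,\qquad z_k=x_k-u\varepsilon g_k,\qquad v_k=g_{k-1},\qquad E_k=e_k+\tfrac{uc}2\|g_k\|^2.$$
Since $e_k\le e_{k-1}\le\langle g_{k-1},x_{k-1}\rangle$, we have $E_k-\langle v_k,z_k\rangle\le C\|s_k\|^2$. By (15), (7) holds with $\zeta_k=Ke_k$ for a large constant $K$. Smoothness gives $V_0\le CR^2$, so Lemma 2 yields $e_N\le CR^2N^{-c}$.

**Lower bound.** Take $p=c$ in (3), and put $g(t)=g^\circ(t)/c^2$. By Lemma 5(a) and (14),
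$$\|\dot x^\circ+g\|=\sigma\|g\|.$$
Let $f_1$ be the Moreau envelope of $\max\{0,\sup_{\tau\ge1}\langle g(\tau),\cdot\rangle\}$, and let $w_k=x^\circ(k)+g(k)/L$. By Lemmas 1(b) and 5(a),
$$\nabla f_1(w_k)=g(k),\qquad f_1(w_k)\ge\frac c{1+c}k^{-c},\qquad\min f_1=f_1(0)=0.$$

By (3), the function $w_k-w_{k+1}+\dot x^\circ(k)$ is uniformly $O(k^{-2})$ on $(0,k)$, is $O(k^{-1})$ on $[k,k+1]$, and vanishes elsewhere. The function $\dot x^\circ(k)+g(k)$ is $O(k^{-1})$ on $(0,k)$ and vanishes elsewhere. The two intervals have measures $O(k^{1-c})$ and $O(k^{-c})$. Hence
$$\|w_k-w_{k+1}-g(k)\|^2\le\sigma^2\|g(k)\|^2+Ck^{-2-c}.\tag{16}$$

One more coordinate absorbs the last term. Put $\xi_k=Kk^{-c/2}$ and $\eta_k=\xi_k-\xi_{k+1}$, with $K$ so large that $\sigma^2\eta_k^2\ge Ck^{-2-c}$ for all $k\ge1$. Choose $k_0$ such that $(\eta_k-\eta_{k+1})/\eta_k\in[0,L]$ for $k\ge k_0$.

Define $\varphi$ on $\mathbb R$ by $\varphi(0)=0$ and the following derivative. It vanishes on $(-\infty,0]$, interpolates the points $(\xi_k,\eta_k)$, $k\ge k_0$, linearly, and is constant beyond $\xi_{k_0}$. Then $\varphi$ is convex, has an $L$-Lipschitz derivative and is minimized at $0$.

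By (16), the sequence $(w_k,\xi_k)_{k\ge k_0}$ satisfies (4) for $f(w,\xi)=f_1(w)+\varphi(\xi)$. Its gaps are at least a constant times $k^{-c}$, and its norm tends to infinity. ∎

### Proof of Theorem 4

Let $s_k=x_{k-1}-x_k$ be the displacement in sweep $k$. Applying Lemma 1(a) to each block update gives
$$e_{k-1}-e_k\ge(1-L/2)\|s_k\|^2.\tag{17}$$

**Upper bound on the gap for $m$ blocks.** We use the dyadic decomposition from the Rademacher–Menshov inequality. Let $G_j$ be the gradient after $j$ updates of sweep $k$, so that $s_k=\sum_{j<m}\Pi_jG_j$. Put $n=\lceil\log_2m\rceil$ and $j_l=2^l\lfloor j/2^l\rfloor$. Then
$$s_k-G_0=\sum_{l=0}^{n-1}\sum_{j<m}\Pi_j(G_{j_l}-G_{j_{l+1}}).$$
For fixed $l$, the distinct nonempty intervals $I=[j_{l+1},j_l)$ are disjoint. The gradient increment over $I$ has norm at most $L\|\sum_{i\in I}\Pi_is_k\|$. By orthogonality, each inner sum has norm at most $L\|s_k\|$. Therefore
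$$\|\nabla f(x_k)\|\le\|G_0\|+L\|s_k\|\le B_m\|s_k\|.$$

Take $c=(2-L)/(2-L+4B_m)$ and $\gamma=c/B_m$. By (17),
$$\Big\|s_k-\frac\gamma c\nabla f(x_k)\Big\|^2\le4\|s_k\|^2\le\frac8{2-L}(e_{k-1}-e_k)=\frac{2(1-c)\gamma}{c^2}(e_{k-1}-e_k).$$
Lemma 2, with $z_k=x_k$, $v_k=\nabla f(x_k)$, $E_k=e_k$ and $\zeta_k=0$, proves the first inequality in (a).

**Upper bound on the gap for two blocks.** Let $L\le7/4$ and $u=(4+2\sqrt{4-L})/L$. Then $u\ge4$ and $Lu^2=4(2u-1)$. Let $y_k$ be the intermediate point of sweep $k$, and put
$$o_k=\Pi_0\nabla f(y_k)+\Pi_1\nabla f(x_k),\qquad v_k=\tfrac12\big(\nabla f(y_k)+\nabla f(x_k)\big),$$
$$\Delta_k=s_{k+1}-s_k,\qquad\omega_k=\|\Pi_1(s_{k+1}-\nabla f(x_k))\|^2.$$
The squared norms of the two gradient increments in sweep $k$ add up to
$$\|o_k-s_k\|^2+\|s_{k+1}-o_k\|^2+\omega_{k-1}-\omega_k.$$
Adding (13) for the two updates, we obtain
$$\begin{aligned}e_{k-1}-e_k\ge{}&\|s_k\|^2+u\langle o_k-s_k,s_k\rangle\\&+\tfrac{u^2}8\big(\|o_k-s_k\|^2+\|s_{k+1}-o_k\|^2+\omega_{k-1}-\omega_k\big)\\={}&\big\|s_k+\tfrac u2(o_k-s_k-\tfrac12\Delta_k)\big\|^2+\tfrac{u(u-4)}{16}\|\Delta_k\|^2+\pi_k-\pi_{k-1},\end{aligned}$$
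where $\pi_k=\frac u4\|s_{k+1}\|^2-\frac{u^2}8\omega_k$.

Now substitute $o_k=2v_k-s_k-\Pi_0\Delta_k$, and define
$$E_k=e_k+\pi_k,\qquad z_k=x_k-\frac u{2(u-1)}\Big(\Pi_0+\frac12I\Big)s_{k+1}.$$
Since $u\ge4$, we get
$$E_{k-1}-E_k\ge(u-1)^2\Big\|z_{k-1}-z_k-\frac u{u-1}v_k\Big\|^2.$$
This is (6) with
$$c=\frac{2u(u-1)}{2u(u-1)+1}=\frac{4\sqrt{4-L}}{8-L},\qquad\gamma=\frac{cu}{u-1}.$$

We check the other hypotheses of Lemma 2, taking $t_0=\gamma$. Smoothness gives $\omega_k\le L^2\|s_{k+1}\|^2$, so $|\pi_k|\le C(e_k-e_{k+1})$ by (17). Thus $E_k$ decreases to $\lim e_k\ge0$, and $E_k\ge0$.

The vectors $\nabla f(y_k)$, $\nabla f(x_k)$ and $s_{k+1}$ have norms $O(\|s_k\|)$. Convexity at $y_k$ and $x_k$, together with $f(y_k)\ge e_k$, gives
$$E_k-\langle v_k,z_k\rangle\le C\|s_k\|^2.$$
So (7) holds with $\zeta_k=Ke_k$, and Lemma 2 gives $E_N\le CR^2N^{-c}$. Finally,
$$Ne_{2N}\le\sum_{k=N}^{2N-1}(E_k-\pi_k)\le NE_N+Ce_0.$$
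Since the $e_k$ are nonincreasing, $e_N\le CR^2N^{-c}$ for all $N\ge1$.

**Lower bound.** We prescribe the iterates and their gradients, and then interpolate them by a convex function. This follows the interpolation viewpoint of Taylor, Hendrickx, and Glineur (2017). Cyclic symmetry was used to build periodic counterexamples by Goujaud, Taylor, and Dieuleveut (2023). Here a periodic pattern is carried along the curve of Lemma 5(b).

*Step 1: the periodic pattern.* Let $S$ be the cyclic shift, $(Sw)_i=w_{i-1}$, with indices modulo $m$. For $0\le i<m$, put
$$\iota_i=\frac im,\qquad\chi_i=\sum_{l=1}^{m-1}\frac{1-\cos(2\pi li/m)}{2m\sin(\pi l/m)}.$$
Both vectors vanish at $i=0$, and their means are $b_m$ and $\Lambda_m$. At each frequency $l\ne0$, the normalized Fourier coefficients of both have modulus $1/(2m\sin(\pi l/m))$. By Parseval's identity,
$$\|\iota-S^j\iota\|^2=\|\chi-S^j\chi\|^2=:\nu_j>0\qquad(0<j<m).$$

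Fix $p\in(\bar p_m(L),1)$, and put $\alpha=L/(2-Lb_m)$. Then $0<\alpha<L$ and $\alpha b_m<1$. By the choice of $p$, Lemma 5(b) gives curves $x,g$ whose angle $\theta<\pi/2$ satisfies
$$\tan\theta<\frac{L\Lambda_m}{2\sqrt{1-Lb_m}}=\frac{\Lambda_m\sqrt{\alpha(L-\alpha)}}{1-\alpha b_m}.\tag{18}$$
Multiply $g$ by a positive constant so that $\langle g,-\dot x\rangle=(1-\alpha b_m)\|\dot x\|^2$. For $t\ge1$, define
$$s(t)=x(t)-x(t+1),\qquad n(t)=\frac{g(t)-(1-\alpha b_m)s(t)}{\Lambda_m},$$
$$G_i(t)=(1-\alpha\iota_i)s(t)+\chi_in(t),\qquad A_i(t)=x(t+\iota_i)-x(t)-G_i(t)/L.$$
Then $G_0=s$, and the mean of the $G_i$ is $g$. With $\lambda(t)=t^{-(1+p)/2}$, Lemma 5(b) gives
$$\|G\|+\|A\|\le C\lambda,\qquad\|\dot G\|+\|\dot A\|\le C|\dot\lambda|.\tag{19}$$

Since $s=-\dot x+O(\lambda/t)$, we also have
$$A_i=-\iota_is-G_i/L+O(\lambda/t),\qquad\langle n,s\rangle=O(\lambda^2/t),$$
$$\|n\|^2=\frac{(1-\alpha b_m)^2\tan^2\theta}{\Lambda_m^2}\|s\|^2+O(\lambda^2/t).$$
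Using $\langle v-S^jv,v\rangle=\frac12\|v-S^jv\|^2$ for $v=\iota$ and $v=G$, we find
$$\langle G-S^jG,A\rangle=\frac{\nu_j}{2L}\big(\alpha(L-\alpha)\|s\|^2-\|n\|^2\big)+O(\lambda^2/t).$$
By (18), there are $\delta>0$ and $t_*\ge1$ such that
$$\langle G(t)-S^jG(t),A(t)\rangle\ge\delta\lambda(t)^2\qquad(t\ge t_*,\ 0<j<m).\tag{20}$$

*Step 2: an auxiliary coordinate.* Put
$$\xi(t)=t^{-p/2},\qquad\eta(t)=\xi(t)-\xi(t+1),\qquad\zeta(t)=\sum_{i<m}\big(\xi(t+\iota_i)-\eta(t)/L\big).$$
After increasing $t_*$, we have on $[t_*,\infty)$
$$\zeta\asymp t^{-p/2},\qquad-\dot\zeta\asymp t^{-1-p/2},\qquad-\dot\eta\asymp t^{-2-p/2}.\tag{21}$$
Each block will be a copy of $\mathcal H_p\oplus\mathbb R$. For a constant $K$ to be chosen, define
$$z(t)=(x(t),K\xi(t)),\qquad w_i(t)=z(t+\iota_i),\qquad\widehat G_i(t)=(G_i(t),K\eta(t)),$$
$$y(t)=w(t)-\widehat G(t)/L,\qquad\beta(\tau)=-\int_\tau^\infty\big(\langle\dot G,A\rangle+K^2\dot\eta\,\zeta\big).$$
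By (19) and (21), $\beta\ge0$ for all large $K$, and $\beta=O(\lambda^2)$ for fixed $K$.

For $\tau\ge t_*$ and $0\le j<m$, consider the affine functions
$$\ell_{\tau,j}(v)=\langle S^j\widehat G(\tau),v\rangle-\beta(\tau).$$
Since the $G_i$ have mean $g$,
$$\ell_{\tau,j}(y(t))=m\langle g(\tau),x(t)\rangle+\langle S^jG(\tau),A(t)\rangle+K^2\eta(\tau)\zeta(t)-\beta(\tau).\tag{22}$$

*Step 3: interpolation.* We show that $\ell_{t,0}$ is the largest of these functions at $y(t)$. By (22),
$$\begin{aligned}\ell_{t,0}(y(t))-\ell_{\tau,j}(y(t))={}&m\langle g(t)-g(\tau),x(t)\rangle+\langle G(\tau)-S^jG(\tau),A(t)\rangle\\&+\int_\tau^t\langle\dot G(a),A(t)-A(a)\rangle\,da+K^2\int_\tau^t\!\!\int_a^t\dot\eta(a)\dot\zeta(b)\,db\,da.\end{aligned}$$
Put $D=|\lambda(\tau)-\lambda(t)|$. We bound the four terms, with constants independent of $K$.

- The first term is nonnegative by Lemma 5(b).
- The second vanishes if $j=0$. Otherwise, (19) and (20) bound it below by $\delta\lambda(t)^2-CD\lambda(t)\ge-C'D^2$.
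- The third is at least $-CD^2$ by (19).
- By (21), the fourth is at least a positive constant times $K^2J(\tau,t)$, where
$$J(\tau,t)=\int_\tau^t\!\!\int_a^ta^{-2-p/2}\,b^{-1-p/2}\,db\,da.$$

Both $J$ and $D^2$ are homogeneous of degree $-1-p$ and positive for $\tau\ne t$. Their ratio is a continuous function of $\tau/t$. It has a positive limit at $1$, where both vanish to exactly second order. It also has positive limits at $0$ and $\infty$: fix the smaller argument at $1$ and let the other tend to infinity. Thus $J\ge\delta'D^2$ for some $\delta'>0$.

We can therefore fix $K$ so large that $\beta\ge0$ and the four terms have a nonnegative sum for all $\tau,t\ge t_*$ and all $j$. By (22),
$$\ell_{t,0}(y(t))=m\langle g(t),x(t)\rangle+O(t^{-1-p}).$$
Increasing $t_*$ once more makes this at least a positive constant times $t^{-p}$.

Define $\Psi=\max\{0,\sup_{\tau\ge t_*,\,j}\ell_{\tau,j}\}$. This function is convex, Lipschitz and invariant under $S$. It is minimized at $0$ because $\beta\ge0$. We have shown that $\widehat G(t)\in\partial\Psi(y(t))$. By Lemma 1(b) and symmetry, its Moreau envelope $f$ satisfies
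$$\nabla f(S^jw(t))=S^j\widehat G(t),\qquad f(w(t))\ge C^{-1}t^{-p},\qquad\min f=f(0)=0.$$

*Step 4: the trajectory.* Block $j$ of $S^jw(t)$ is $z(t)$. Block $j$ of the gradient there is $\widehat G_0(t)=z(t)-z(t+1)$. So update (5) of block $j$ maps $S^jw(t)$ to $S^{j+1}w(t+1/m)$. Starting from $x_0=w(t_*)$, we obtain
$$x_N=w(t_*+N).$$
Since $\|x(t)\|\to\infty$, this proves (b), and hence $p_m(h)\le\bar p_m(h)$.

The bound $\sin v\le v$ gives $\Lambda_m\ge(\log m)/(2\pi)$, which completes (a). For $m=2$ we have $b_2=\Lambda_2=1/4$, so $\bar p_2(h)=4\sqrt{4-h}/(8-h)$. This matches the two-block upper bound and proves (c). ∎
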